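# Mutual Information and Capacity of the Gibbs Algorithm: A Shuffled Sample Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed inverse temperature $\gamma$, the output of the Gibbs algorithm carries $O(1/n)$ nats about its $n$ training samples. In a regular Bayesian model, the parameter and the data share $\Theta(\log n)$ nats. We show that one formula governs both quantities. For every data distribution, prior and loss in $[0,1]$, and every $\gamma\le n$, the mutual information of the Gibbs algorithm equals that of an explicit Bayesian model up to universal constants. To this accuracy it is a rate-distortion functional of the output law, and its maximum over priors is given by metric entropy. For smooth identifiable losses with $d$ parameters, this maximum is $\frac d4\log(1+\gamma^2/n)+O(1)$, which is half of the corresponding model capacity. The main tool is the information carried by an individual training sample after the others have been shuffled with additional samples.

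## I. Introduction

The mutual information $I(W;S)$ between a learned hypothesis $W$ and its training set $S$ controls the generalization error [2], [3]. It is hard to evaluate, which motivated bounds based on individual samples [4]. For the Gibbs algorithm, Aminian et al. [5] proved that $\gamma$ times the generalization error is the sum of the mutual and lautum informations. Together with [6], this gives $I(W;S)\le\gamma^2/(2n)$ for losses in $[0,1]$. That bound ignores the hypothesis class, and it is linear in $n$ at the Bayesian scaling $\gamma=n$.

Zhu and Bu [1] found the exact asymptotics of $I(W;S)$ for fixed $\gamma$, which are of order $1/n$. They contrasted this rate with the logarithmic growth of model capacity [7], and pointed to a structural difference. Bayesian observations are independent given the parameter. Training samples are independent marginally, and become dependent given the hypothesis.

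We ask how much this difference matters: *is the mutual information of a Gibbs algorithm comparable to that of a Bayesian model, and what is its analogue of model capacity?* We compare the algorithm with the model that draws a parameter from the output law of the algorithm and then draws i.i.d. observations from the data distribution tilted by the loss.

- In Section III, we prove that the two mutual informations agree up to constants that depend only on an upper bound for $\gamma/n$. This gives two-sided formulas for $I(W;S)$ and for its maximum over priors.
- In Section IV, we determine this maximum up to an additive constant for smooth losses. We also show that, when $\gamma=o(n)$ and the information grows slowly with the sample size, the optimal comparison constants are $1/2$ and $1$.
- In Section V, we compute both informations in the mean estimation example of [1].

The closest related results concern entropic optimal transport, whose optimal couplings have Gibbs form. When one marginal is Gaussian, Liu [10] determined the optimal value up to constants by a rate-distortion integral, and sharp bounds appear in [12]. Zadik [11] related Gaussian width to an integrated Bayes risk, and [13] extended his method to laws whose translates satisfy a quadratic KL bound.

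These results estimate an optimal value. The mutual information of the optimizer involves the derivative of that value in the temperature, so constant-factor estimates of the value do not determine it. We estimate the information itself, at each temperature and for arbitrary data distributions, including discrete ones.

## II. Preliminaries

### A. The Gibbs Algorithm

Let $\mathcal W$ and $\mathcal Z$ be standard Borel spaces, and let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be measurable. Other bounded losses reduce to this case by rescaling $\gamma$. The training set is $S=(Z_1,\dots,Z_n)\sim\mu^n$. The empirical and population risks are $L_e(w,s)=\frac1n\sum_i\ell(w,z_i)$ and $L_\mu(w)=\mathbb E\,\ell(w,Z_1)$.

For a prior $\pi$ and $\gamma>0$, the Gibbs algorithm is

$$
P_{W|S}(dw|s)=\frac{e^{-\gamma L_e(w,s)}\pi(dw)}{V(s)},\qquad V(s)=\int e^{-\gamma L_e(w,s)}\pi(dw).
$$

Its output law is denoted by $P_W$. Throughout, $\varepsilon\triangleq\gamma/n$.

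### B. The Tilted Model

Define

$$
\mu_w(dz)=p_w(z)\mu(dz),\qquad p_w(z)=\frac{e^{-\varepsilon\ell(w,z)}}{\kappa(w)},\qquad \kappa(w)=\int e^{-\varepsilon\ell(w,z)}\mu(dz).
$$

Then $e^{-\varepsilon}\le p_w\le e^{\varepsilon}$. Given $(W,S)$, let $Y_1,Y_2,\dots$ be i.i.d. from $\mu_W$, and write $Y^m=(Y_1,\dots,Y_m)$. Thus $(W,Y^m)$ is an ordinary Bayesian model with prior $P_W$. Put

$$
B_m\triangleq I(W;Y^m),\qquad \eta_m\triangleq B_{m+1}-B_m .
$$

**Definition 1.** For fixed $\mu,\ell,n,\gamma$, the *Gibbs capacity* is $C_{\rm G}\triangleq\sup_\pi I(W;S)$. The *model capacity* $C_{\rm B}(m)$ is the supremum of $I(W;Y^m)$ over all laws of $W$.

The supremum in $C_{\rm G}$ is over the prior, as it is in model capacity. A different capacity, which maximizes symmetrized KL information over the data distribution, is studied in [17].

### C. Other Notations

Logarithms are natural, and $D$ is the KL divergence. The loss induces the pseudometric

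$$
\rho(w,w')^2\triangleq\operatorname{Var}_{Z\sim\mu}\big(\ell(w,Z)-\ell(w',Z)\big).
$$

Let $\mathcal N(\delta)$ be the least number of closed $\rho$-balls of radius $\delta$ that cover $\mathcal W$. We use the functionals

$$
R(P_W,t)\triangleq\inf_{P_{\hat W|W}}\big\{I(W;\hat W)+t\,\mathbb E\rho(W,\hat W)^2\big\},\qquad
\mathcal E(t)\triangleq\inf_{\delta>0}\big\{\log\mathcal N(\delta)+t\delta^2\big\}.
$$

We write $\operatorname{sh}(\cdot)$ for a tuple rearranged by an independent uniform permutation. The *ghost samples* $Z_{n+1},Z_{n+2},\dots$ are i.i.d. from $\mu$ and independent of $(W,S)$.

## III. Non-asymptotic Results

For a general algorithm, the output law says little about $I(W;S)$. One algorithm may ignore the data, while another with the same output law stores the data in the low-order digits of $W$. We show that the Gibbs algorithm can do neither. The proofs are in Appendix A.

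### A. A Lower Bound from Shuffled Samples

The posterior of $W$ given $(S,Y^m)$ is symmetric in all $n+m$ points, although the two kinds of points have different laws. This lets us exchange one Bayesian observation for one training sample.

**Lemma 1.** For $m\ge1$, let $T_m=\operatorname{sh}(Z_2,\dots,Z_n,Y_1,\dots,Y_m)$. Then

$$
I(W;Y_m|S,Y^{m-1})\le e^{\varepsilon}I(W;Z_1|T_m).
$$

Next we replace the Bayesian observations in $T_m$ by ghost samples. Define the individual sample informations

$$
b_j\triangleq I\big(Z_1;\,W,\operatorname{sh}(Z_2,\dots,Z_{n+j})\big),\qquad j\ge0 .
$$

**Lemma 2.** We have $I(W;S)\ge b_0\ge b_1\ge\cdots$, and

$$
\sum_{i=1}^m I(W;Z_1|T_i)\le(e^\varepsilon-1)b_0+e^\varepsilon\sum_{j=1}^m b_j .
$$

The proof writes $\mu_w$ as a mixture with one component equal to $\mu$. This decomposition is borrowed from the shuffle model of privacy [15]. Hiding training points among ghost samples is also the idea behind conditional mutual information bounds [14].

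Each ghost sample that is shuffled into $S$ destroys some information about $W$. The amount destroyed controls $b_j$, and the total destroyed is at most $I(W;S)$.

**Lemma 3.** We have

$$
\sum_{j\ge1}\Big(\frac n{n+j}\Big)^2b_j\le e^{2\varepsilon}I(W;S).
$$

Combining the three lemmas gives the lower bound on $I(W;S)$.

**Theorem 1.** For all $n,m\ge1$ and $\gamma>0$,

$$
I(W;Y^m)\le\left(1+e^{5\varepsilon}\,\frac{(n+1)(n+m+1)}{n^2}\right)I(W;S).
$$

**Remark 1.** An exponential dependence on $\varepsilon$ is unavoidable. Take $n=1$, $\mathcal W=\mathcal Z=\{0,1\}$, a uniform prior and $\mu(1)=e^{-\varepsilon}$. Let $\ell(0,1)=0$ and $\ell=1$ elsewhere. As $\varepsilon\to\infty$, the law $P_W$ tends to the uniform law, $\mu_0(1)\to1/2$ and $\mu_1(1)\to0$. Hence $I(W;Y_1)$ has a positive limit, while $I(W;S)\le H(Z_1)=O(\varepsilon e^{-\varepsilon})$.

### B. Characterization of the Mutual Information

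For the converse, we condition on $Y^m$ and bound the remaining information by a generalization gap. The change of measure used in [2], [3] then bounds that gap in terms of $I(W;S)$ itself. The use of a noisy version of $W$ resembles one step of stochastic chaining [16].

**Theorem 2.** For all $m\ge0$ and $\lambda>1$,

$$
\Big(1-\frac1\lambda\Big)I(W;S)\le B_m+\lambda e^{(2\lambda+1)\varepsilon}\,n\,\eta_m .
$$

We can now state the main result.

**Theorem 3.** For every data distribution, prior, loss in $[0,1]$, $n\ge1$ and $\gamma>0$,

$$
\frac{e^{-5\varepsilon}}7\,I(W;Y^n)\le I(W;S)\le6e^{5\varepsilon}\,I(W;Y^n). \tag{1}
$$

Consequently,

$$
\frac{e^{-6\varepsilon}}{35}\,R\Big(P_W,\frac{\gamma^2}n\Big)\le I(W;S)\le6e^{6\varepsilon}\,R\Big(P_W,\frac{\gamma^2}n\Big). \tag{2}
$$

For $\gamma=O(n)$, the order of $I(W;S)$ therefore depends only on the output law, the covariance of the loss at a single sample, and $\gamma^2/n$. The constants have not been optimized.

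Maximizing over the prior gives the capacity.

**Corollary 1.** Under the same assumptions,

$$
\frac{e^{-5\varepsilon}}7C_{\rm B}(n)\le C_{\rm G}\le6e^{5\varepsilon}C_{\rm B}(n),
\qquad
\frac{e^{-6\varepsilon}}{336}\,\mathcal E\Big(\frac{\gamma^2}n\Big)\le C_{\rm G}\le6e^{6\varepsilon}\,\mathcal E\Big(\frac{\gamma^2}n\Big).
$$

The functional $\mathcal E(t)$ is the classical metric entropy expression for the capacity of a model with $t$ observations [8], [9]. The Gibbs algorithm thus has an *effective sample size* $\gamma^2/n$.

For fixed $\gamma$ and $\rho\not\equiv0$, the corollary gives $C_{\rm G}=\Theta(1/n)$, the rate found in [1]. If $\log\mathcal N(\delta)=\Theta(\delta^{-p})$ as $\delta\to0$, it gives $C_{\rm G}=\Theta\big((\gamma^2/n)^{p/(p+2)}\big)$ for $\sqrt n\le\gamma\le n$.

## IV. Asymptotic Results

The proofs for this section are in Appendix B.

### A. Asymptotics of the Gibbs Capacity

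For regular parametric problems, we can identify the factor between the two capacities.

**Theorem 4.** Let $\mathcal W$ be the closed unit ball of $\mathbb R^d$. Assume that

- $\ell(\cdot,z)$ is three times continuously differentiable, with derivatives bounded uniformly in $(w,z)$;
- $\rho(w,w')\ge\sigma|w-w'|$ for some $\sigma>0$ and all $w,w'$.

Then, uniformly over $n\ge1$ and $0<\gamma\le n^{3/2}$,

$$
C_{\rm G}=\frac d4\log\Big(1+\frac{\gamma^2}n\Big)+O(1). \tag{3}
$$

This value is attained up to $O(1)$ by the prior

$$
\pi^*(dw)\propto e^{\gamma L_\mu(w)}(1-|w|^2)^{\gamma/\sqrt n}\,dw. \tag{4}
$$

In comparison, uniformly over $m,n\ge1$ and $0<\gamma\le n$,

$$
C_{\rm B}(m)=\frac d2\log(1+m\varepsilon^2)+O(1). \tag{5}
$$

In particular, $C_{\rm G}=\frac12C_{\rm B}(n)+O(1)$ for $\gamma\le n$.

At $\gamma=n$, the $\frac d2\log n$ of Clarke and Barron [7] becomes $\frac d4\log n$. The upper bound in (3) covers all priors, including discrete ones and ones that depend on $n$. The prior (4) cancels the population risk, so that sampling noise determines the location of the output. We do not identify the constant term in (3).

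**Remark 2.** The range of $\gamma$ in (3) is optimal in order. Let $Z$ be uniform on $\{-1,1\}^d$ and $\ell(w,z)=\frac12+\langle w,z\rangle/(2\sqrt d)$. Then $C_{\rm G}\le H(\sum_iZ_i)=\frac d2\log n+O(1)$, so (3) fails when $\gamma/n^{3/2}\to\infty$.

### B. Asymptotics of the Ratio

In parametric problems, discarding a fixed fraction of the observations typically leaves the leading term of $B_n$ unchanged. Under this condition, Theorems 1 and 2 give optimal constants.

**Corollary 2.** Let $n\to\infty$ with $\gamma=o(n)$, where $\mu,\ell,\pi$ may depend on $n$. Suppose that $B_n>0$ and that $B_{\lceil\theta n\rceil}/B_n\to1$ for every $\theta\in(0,1)$. Then

$$
\frac12\le\liminf_{n\to\infty}\frac{I(W;S)}{I(W;Y^n)}\le\limsup_{n\to\infty}\frac{I(W;S)}{I(W;Y^n)}\le1 .
$$

Both endpoints are attained.

## V. Example

**Estimating the mean.** As in [1], let $\mu$ be Gaussian with mean zero and variance $1/(2\beta)$, and let $\pi(dw)\propto e^{-w^2}dw$. We write the squared loss as $\ell(w,z)=w^2-2wz$, since dropping $z^2$ does not change the algorithm. This loss is unbounded, so we compute directly.

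Given $S$, the output is Gaussian with mean $\frac{\gamma}{n(1+\gamma)}\sum_iZ_i$ and variance $\frac1{2(1+\gamma)}$. Put

$$
\tau=\frac{\gamma^2}{n\beta(1+\gamma)}.
$$

Then $W$ is Gaussian with variance $\frac{1+\tau}{2(1+\gamma)}$. The tilted law $\mu_w$ is Gaussian with mean $\varepsilon w/\beta$ and variance $1/(2\beta)$. Hence

$$
I(W;S)=\frac12\log(1+\tau),\qquad I(W;Y^n)=\frac12\log(1+\tau+\tau^2).
$$

The ratio always lies between $1/2$ and $1$. It tends to $1$ as $\tau\to0$, which is the regime of [1], and to $1/2$ as $\tau\to\infty$.

## Appendix A: Non-asymptotic Results

The density of $(W,S)$ with respect to $\pi\otimes\mu^n$ is $q(w,s)=e^{-\gamma L_e(w,s)}/V(s)$. Replacing one entry of $s$ changes $V$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$ and $q$ by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Since $q$ and $p_w$ are bounded away from $0$ and $\infty$, the mutual information between $W$ and any finite collection of the samples is finite. We write $f(x)=x\log x-x+1$.

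### A. Proof of Lemma 1

The density of $(W,S,Y^m)$ with respect to $\pi\otimes\mu^{n+m}$ is

$$
\frac{1}{V(s)\kappa(w)^m}\prod_{i=1}^ne^{-\varepsilon\ell(w,z_i)}\prod_{i=1}^me^{-\varepsilon\ell(w,y_i)}. \tag{6}
$$

Let $T'_m=\operatorname{sh}(S,Y^{m-1})$. By (6), the posterior of $W$ given $(S,Y^{m-1})$ is a function of $T'_m$. Likewise, its posterior given $(S,Y^m)$ is a function of $(T'_m,Y_m)$. Therefore

$$
I(W;Y_m|S,Y^{m-1})=I(W;T'_m,Y_m)-I(W;T'_m)=I(W;Y_m|T'_m).
$$

Both $T_m$ and $T'_m$ have length $n+m-1\ge n$. Set

$$
h(w,t,u)=\kappa(w)^{-m}e^{-\varepsilon\ell(w,u)}\prod_ie^{-\varepsilon\ell(w,t_i)}.
$$

The densities of $(W,T_m,Z_1)$ and $(W,T'_m,Y_m)$ are $h\alpha$ and $h\alpha'$ respectively, where

$$
\alpha(t,u)=\operatorname*{avg}_{|A|=n-1}\frac1{V(t_A,u)},\qquad
\alpha'(t)=\operatorname*{avg}_{|A|=n}\frac1{V(t_A)}.
$$

The averages run over subsets $A$ of the positions of $t$. Deleting a uniform element from a uniform $n$-subset gives a uniform $(n-1)$-subset. The one-entry bound on $V$ therefore gives $\alpha'\le e^\varepsilon\alpha$.

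Neither $\alpha$ nor $\alpha'$ depends on $w$. So the two triples have the same conditional law $\Pi_{t,u}$ of $W$, and the law of $(T'_m,Y_m)$ is at most $e^\varepsilon$ times that of $(T_m,Z_1)$. With $Q_t=P_{W|T_m=t}$,

$$
I(W;Y_m|T'_m)\le\mathbb E D(\Pi_{T'_m,Y_m}\|Q_{T'_m})\le e^\varepsilon\,\mathbb E D(\Pi_{T_m,Z_1}\|Q_{T_m})=e^\varepsilon I(W;Z_1|T_m).
$$

The first inequality holds because $P_{W|T'_m}$ minimizes the expected divergence over all kernels $Q$. ∎

### B. Proof of Lemma 2

Since the training samples are independent,

$$
b_0\le I(Z_1;W,Z_2,\dots,Z_n)=I(Z_1;W|Z_2,\dots,Z_n)\le I(W;S).
$$

Adding a ghost sample and reshuffling is a channel, so $b_{j+1}\le b_j$.

Because $p_w\ge e^{-\varepsilon}$, we can write $\mu_w=e^{-\varepsilon}\mu+(1-e^{-\varepsilon})\nu_w$ for a probability kernel $\nu_w$. Generate each $Y_i$ by choosing one of the two components with an independent coin. Let $M_i$ count how many of $Y_1,\dots,Y_i$ use the component $\mu$. It is independent of $(W,S)$.

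Given $M_i=j$, these $j$ observations are ghost samples. The pair $(W,T_i)$ can then be produced from $(W,\operatorname{sh}(Z_2,\dots,Z_{n+j}))$ by adding $i-j$ draws from $\nu_W$ and reshuffling. By data processing,

$$
I(W;Z_1|T_i)\le I(Z_1;W,T_i,M_i)=I(Z_1;W,T_i|M_i)\le\mathbb E\,b_{M_i}.
$$

The process $(M_i)_{i\ge0}$ stays at each level for a geometric time of mean $e^\varepsilon$. Hence $\sum_{i\ge0}\mathbb P(M_i=j)=e^\varepsilon$ for every $j\ge0$. Summing the last display over $1\le i\le m$, and using $M_0=0$ and $M_i\le m$, proves the claim. ∎

### C. Proof of Lemma 3

Let $a_j=I(W;\operatorname{sh}(Z_1,\dots,Z_{n+j}))$, so that $a_0=I(W;S)$. Fix $j\ge1$, and put $N=n+j$ and $\theta=n/N$. Define

$$
P_1=\operatorname{Law}\big(W,\operatorname{sh}(Z_2,\dots,Z_N),Z_1\big),\qquad
P_0=\operatorname{Law}\big(W,\operatorname{sh}(Z_1,\dots,Z_{N-1}),Z_N\big).
$$

Under $P_0$, the last coordinate is independent of the others. Mutual information is the least divergence to a product law, so

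$$
b_j\le D(P_1\|P_0). \tag{7}
$$

The last entry of $\operatorname{sh}(Z_1,\dots,Z_N)$ is a training sample with probability $\theta$. Hence $(W,\operatorname{sh}(Z_1,\dots,Z_N))$ has law $\bar P=\theta P_1+(1-\theta)P_0$.

The function $\log\frac{d\bar P}{d(P_W\otimes\mu^N)}$ is symmetric in the $N$ samples. Its mean under $P_0$ therefore equals its mean under $\bar P$, which is $a_j$. Also, $D(P_0\|P_W\otimes\mu^N)=a_{j-1}$. Subtracting gives

$$
D(P_0\|\bar P)=a_{j-1}-a_j. \tag{8}
$$

At $(w,t,u)$, the densities of $P_1$ and $P_0$ with respect to $\pi\otimes\mu^N$ are $\operatorname{avg}_{|A|=n-1}q(w,(t_A,u))$ and $\operatorname{avg}_{|A|=n}q(w,t_A)$. The subset coupling from Lemma 1 shows that $x=dP_1/dP_0$ lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$.

Let $g(x)=\theta(x-1)-\log(1+\theta(x-1))$. Then $D(P_1\|P_0)=\mathbb E_{P_0}f(x)$ and $D(P_0\|\bar P)=\mathbb E_{P_0}g(x)$. Both $f$ and $g$ vanish at $1$ together with their first derivatives. On the range of $x$,

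$$
\frac{f''(x)}{g''(x)}=\frac{(1+\theta(x-1))^2}{\theta^2x}\le\frac{\max(x,1/x)}{\theta^2}\le\frac{e^{2\varepsilon}}{\theta^2}.
$$

Thus $\theta^2f\le e^{2\varepsilon}g$ on that range. By (7) and (8), $\theta^2b_j\le e^{2\varepsilon}(a_{j-1}-a_j)$. The sum over $j$ telescopes. ∎

### D. Proof of Theorem 1

Write $I=I(W;S)$ and $\Gamma=(n+1)(n+m+1)/n^2\ge1$. The weights $\omega_j=n^2/(n+j)^2$ satisfy

$$
\frac1m\sum_{j=1}^m\omega_j\ge\frac{n^2}m\sum_{j=1}^m\frac1{(n+j)(n+j+1)}=\frac1\Gamma .
$$

Both $\omega_j$ and $b_j$ are non-increasing. Chebyshev's sum inequality and Lemma 3 give

$$
\sum_{j=1}^mb_j\le\Gamma\sum_{j=1}^m\omega_jb_j\le e^{2\varepsilon}\Gamma I.
$$

By the chain rule and Lemmas 1 and 2,

$$
B_m\le I+I(W;Y^m|S)\le I+e^\varepsilon\big(e^\varepsilon-1+e^{3\varepsilon}\Gamma\big)I\le(1+e^{5\varepsilon}\Gamma)I. \qquad ∎
$$

### E. Estimates for the Tilted Model

The next lemma collects standard Bayesian estimates with the constants we need. Part (b) uses the arguments of [9] and [11, Lemma 2.4]. Part (c) is the lower bound of Haussler and Opper [8].

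**Lemma 4.** Let $W$ have any law $P_W$, and let $t=m\varepsilon^2$.

(a) We have $\eta_{m+1}\le\eta_m$, $m\eta_m\le B_m$, and

$$
v_m\triangleq\mathbb E\int\operatorname{Var}\big(\log p_W(z)\,\big|\,Y^m\big)\mu(dz)\le2e^\varepsilon\eta_m .
$$

(b) $e^{-\varepsilon}B_m\le R(P_W,t)\le5e^\varepsilon B_m$.

(c) $B_m\ge-\mathbb E\log\int\exp\big(-e^{-\varepsilon}t\rho(W,w')^2/8\big)P_W(dw')$.

*Proof.* (a) We have $\eta_m=I(W;Y_1)-I(Y^m;Y_{m+1})$, which is non-increasing by exchangeability. This also gives $m\eta_m\le B_m$.

Put $\bar p=\mathbb E[p_W|Y^m]$. Then $\eta_m=\mathbb E\int\bar p\,f(p_W/\bar p)\,d\mu$. Moreover,

$$
f(x)=\int_0^{\log x}ue^u\,du\ge\tfrac12\min(1,x)\log^2x.
$$

Since $p_W,\bar p\ge e^{-\varepsilon}$,

$$
\eta_m\ge\tfrac12e^{-\varepsilon}\,\mathbb E\int(\log p_W-\log\bar p)^2d\mu\ge\tfrac12e^{-\varepsilon}v_m .
$$

(b) For $u\in[0,1]$, let $\Lambda(u)=\log\int p_w^{1-u}p_{w'}^u\,d\mu$. Then $\Lambda''(u)$ is the variance of $\varepsilon(\ell(w,\cdot)-\ell(w',\cdot))$ under a law whose $\mu$-density lies in $[e^{-\varepsilon},e^\varepsilon]$. So $e^{-\varepsilon}\varepsilon^2\rho^2\le\Lambda''\le e^\varepsilon\varepsilon^2\rho^2$, where $\rho=\rho(w,w')$. As $\Lambda(0)=\Lambda(1)=0$,

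$$
D(\mu_w\|\mu_{w'})=-\Lambda'(0)\le\tfrac12e^\varepsilon\varepsilon^2\rho^2,\qquad
\log\int\sqrt{p_wp_{w'}}\,d\mu=\Lambda(\tfrac12)\le-\tfrac18e^{-\varepsilon}\varepsilon^2\rho^2. \tag{9}
$$

For any $\hat W$ generated from $W$,

$$
B_m\le I(W;\hat W)+I(W;Y^m|\hat W)\le I(W;\hat W)+m\,\mathbb ED(\mu_W\|\mu_{\hat W}).
$$

With (9), this proves the first inequality.

For the second, draw $\hat W$ from the posterior given $Y^m$, independently of $W$ given $Y^m$. Then $I(W;\hat W)\le B_m$. By (a),

$$
t\,\mathbb E\rho(W,\hat W)^2\le m\,\mathbb E\int(\log p_W-\log p_{\hat W})^2d\mu=2mv_m\le4e^\varepsilon B_m .
$$

(c) Write $p_w(y^m)=\prod_ip_w(y_i)$. Compare the true posterior with the kernel proportional to $\sqrt{p_w(y^m)}\,P_W(dw)$. Non-negativity of their divergence gives

$$
B_m\ge-\mathbb E\log\int\sqrt{p_{w'}(Y^m)/p_W(Y^m)}\,P_W(dw').
$$

Now apply Jensen's inequality conditionally on $W$, and use (9). ∎

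### F. Proof of Theorem 2

Write $Y=Y^m$. Draw $W'$ from $P_{W|Y}$, independently of $(W,S)$ given $Y$. Since $S-W-Y$ is a Markov chain,

$$
I(W;S)=I(W,Y;S)=I(Y;S)+I(W;S|Y)\le B_m+I(W;S|Y). \tag{10}
$$

The law $P_{S|Y}$ is the average of $P_{S|W=w}$ over $w\sim P_{W|Y}$. By convexity,

$$
I(W;S|Y)\le\mathbb E\,D\big(P_{S|W}(\cdot|W)\,\big\|\,P_{S|W}(\cdot|W')\big).
$$

The $\mu^n$-density of $P_{S|W=w}$ has the form $A(w)V(s)^{-1}\prod_ip_w(z_i)$. The terms $\log A(W)$ and $\log A(W')$ cancel in expectation, because $W$ and $W'$ have the same law. Hence

$$
I(W;S|Y)\le\mathbb E\sum_{i=1}^n\phi(Z_i),\qquad \phi(z)=\log p_W(z)-\mathbb E[\log p_W(z)|Y].
$$

Since $\mathbb E\int\phi\,d\mu=0$, we may replace $\phi$ by $\bar\phi=\phi-\int\phi\,d\mu$.

For fixed $(W,Y)$, the range of $\phi$ lies in an interval of length $2\varepsilon$, so $|\bar\phi|\le2\varepsilon$. The bound $e^x\le1+x+\frac12x^2e^{|x|}$ gives

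$$
\log\int e^{\lambda\bar\phi}d\mu\le\tfrac12\lambda^2e^{2\lambda\varepsilon}\int\phi^2d\mu .
$$

Apply the Donsker–Varadhan inequality to $P_{S|W,Y}$ and $\mu^n$, and average over $(W,Y)$. This yields

$$
\lambda I(W;S|Y)\le I(W;S)+\tfrac12n\lambda^2e^{2\lambda\varepsilon}v_m .
$$

Lemma 4(a) and (10) complete the proof. ∎

### G. Proof of Theorem 3

Take $m=n$ in Theorem 1. Since $(n+1)(2n+1)\le6n^2$, we get $B_n\le7e^{5\varepsilon}I(W;S)$.

Take $m=n$ and $\lambda=2$ in Theorem 2. Since $n\eta_n\le B_n$, we get $I(W;S)\le(2+4e^{5\varepsilon})B_n$. This proves (1), and (2) follows from Lemma 4(b). ∎

### H. Proof of Corollary 1

First, every finitely supported law $P$ is the output law for some prior. This is the usual matrix scaling argument. With sums over the support of $P$, consider

$$
\Phi(a)=\mathbb E\log\sum_we^{a_w-\gamma L_e(w,S)}-\sum_wP(w)a_w .
$$

This smooth function is unchanged when a constant is added to all $a_w$. It is at least $-\gamma+\sum_wP(w)(\max_{w'}a_{w'}-a_w)$, so it attains its minimum. At a minimizer, the equation $\nabla\Phi=0$ says that the prior $\pi(w)\propto e^{a_w}$ has output law $P$.

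Second, finitely supported laws suffice in the definition of $C_{\rm B}(m)$. Indeed, mutual information is the supremum over finite quantizations of $Y^m$. For a fixed quantization, it depends on finitely many integrals against the law of $W$. By Carathéodory's theorem, a finitely supported law matches these integrals.

Taking suprema in (1) now gives the first pair of inequalities. For the second pair, it suffices to show that

$$
\frac{e^{-\varepsilon}}{48}\mathcal E(t)\le C_{\rm B}(m)\le e^\varepsilon\mathcal E(t),\qquad t=m\varepsilon^2. \tag{11}
$$

The upper bound follows from Lemma 4(b) by quantizing $W$ to a $\delta$-cover.

For the lower bound, note that $\mathcal E(t)\le t$ because $\rho\le1$. We may assume $\mathcal E(t)>0$. Choose $\delta$ with $t\delta^2=\mathcal E(t)/2$. Then $\log\mathcal N(\delta)\ge\mathcal E(t)/2$, so there is a finite $\delta$-separated set of size $M\ge2$ with $\log M\ge\mathcal E(t)/2$.

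Put $x=e^{-\varepsilon}\mathcal E(t)/16\le\log M$. Lemma 4(c), applied to the uniform law on this set, gives

$$
C_{\rm B}(m)\ge-\log\Big(\frac1M+\Big(1-\frac1M\Big)e^{-x}\Big).
$$

The right side is concave in $x$ and vanishes at $0$. At $x=\log M$ it equals $\log\frac{M^2}{2M-1}\ge\frac13\log M$. It is therefore at least $x/3$, which proves (11). ∎

## Appendix B: Asymptotic Results

### A. Proof of Theorem 4

Constants in this proof depend only on $d$, $\sigma$ and the derivative bounds.

*Model capacity.* The loss is Lipschitz in $w$, so $\mathcal N(\delta)\le(1+C/\delta)^d$. Let $t=m\varepsilon^2$ and $\delta=t^{-1/2}$. The first part of the proof of Lemma 4(b) gives

$$
C_{\rm B}(m)\le\log\mathcal N(\delta)+\tfrac12e^\varepsilon t\delta^2\le\tfrac d2\log(1+t)+O(1).
$$

Lemma 4(c) with the uniform law on the ball gives $C_{\rm B}(m)\ge\frac d2\log t-O(1)$. Together with $C_{\rm B}(m)\ge0$, this proves (5).

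*Preparation.* Put $c=\gamma/\sqrt n$ and $G(w)=\sqrt n\,(L_\mu(w)-L_e(w,S))$. Then

$$
P_{W|S}(dw)\propto e^{cG(w)-\gamma L_\mu(w)}\pi(dw).
$$

Let $K$ be the least positive integer that bounds both $|\nabla G|$ and $\|\nabla^2G\|_{\rm op}$ on the ball.

By Hoeffding's inequality, each first or second partial derivative of $G$ is a centered sub-Gaussian process. Its increments are sub-Gaussian with respect to Euclidean distance, uniformly in $n$. Dudley's entropy bound in its tail form [18, Section 8.1] then gives $\mathbb EK^2=O(1)$. In particular, $H(K)\le1+\log\mathbb EK=O(1)$.

*Upper bound in (3).* Fix any prior and any value $k$ of $K$. The law of $S$ given $W=w$ and $K=k$ is

$$
P_w(ds)\propto\mathbf 1\{K=k\}\,e^{cG(w)}V(s)^{-1}\mu^n(ds).
$$

Write $\mathbb E_w$ for its expectation, and define

$$
\Xi(w)=\mathbb E_w[\nabla G(w)]+2kw .
$$

Adding a multiple of the identity in this way follows Minty's parametrization of monotone maps [19]. Expanding $G$ around $w$ under $P_w$, and around $w'$ under $P_{w'}$, gives

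$$
\begin{aligned}
D(P_w\|P_{w'})+D(P_{w'}\|P_w)&=c\,(\mathbb E_w-\mathbb E_{w'})[G(w)-G(w')]\\
&\le c\big(\langle\mathbb E_w\nabla G(w)-\mathbb E_{w'}\nabla G(w'),w-w'\rangle+k|w-w'|^2\big)\\
&=c\big(\langle\Xi(w)-\Xi(w'),w-w'\rangle-k|w-w'|^2\big)\\
&\le\frac c{4k}|\Xi(w)-\Xi(w')|^2 .
\end{aligned}
$$

Since $|\Xi|\le3k$, its range can be partitioned into at most $(1+6\sqrt{ck})^d$ cells of diameter at most $2\sqrt{k/c}$. If $\Xi(w)$ and $\Xi(w')$ lie in the same cell, then $D(P_w\|P_{w'})\le1$. Conditioning on the cell containing $\Xi(W)$ therefore gives

$$
I(W;S|K=k)\le d\log(1+6\sqrt{ck})+1 .
$$

Hence

$$
I(W;S)\le H(K)+I(W;S|K)\le\tfrac d4\log(1+c^2)+O(1).
$$

*Lower bound in (3).* The claim is trivial for $c<8$, so let $8\le c\le n$. Put $\psi(w)=-\log(1-|w|^2)$ and $F=G-\psi$. Under the prior (4), the posterior has a Lebesgue density proportional to $e^{cF}$.

The field $e^{cF}\nabla F$ is continuously differentiable up to the boundary of the ball and vanishes there. The divergence theorem gives

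$$
c\,\mathbb E|\nabla F(W)|^2=-\mathbb E\,\Delta F(W)\le d\,\mathbb EK+\mathbb E\,\Delta\psi(W).
$$

Since $\nabla\psi=2w/(1-|w|^2)$,

$$
\Delta\psi=\frac{2d}{1-|w|^2}+|\nabla\psi|^2\le2d+d|\nabla\psi|+|\nabla\psi|^2\le3d^2+2|\nabla\psi|^2\le3d^2+4K^2+4|\nabla F|^2 .
$$

Thus $(c-4)\,\mathbb E|\nabla F(W)|^2=O(1)$. As $c\ge8$,

$$
c\,\mathbb E|\nabla G(W)-\nabla\psi(W)|^2=O(1). \tag{12}
$$

Next fix an interior point $w$. The vector $\nabla G(w)$ is $n^{-1/2}$ times a sum of $n$ i.i.d. centered bounded vectors. The assumption on $\rho$ makes their covariance at least $\sigma^2I_d$. By Taylor expansion, there is a constant $u_0\in(0,1]$ such that

$$
\big|\mathbb Ee^{i\langle u,\nabla G(w)\rangle}\big|\le e^{-\sigma^2|u|^2/4}\qquad\text{for }|u|\le u_0\sqrt n.
$$

Esseen's concentration inequality [20, Chapter 7] states that every random vector $X$ in $\mathbb R^d$ satisfies

$$
\sup_x\mathbb P(|X-x|\le r)\le C_d\,r^d\int_{|u|\le1/r}\big|\mathbb Ee^{i\langle u,X\rangle}\big|\,du .
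$$

Applying it with radius $r/u_0$ gives $\sup_x\mathbb P(|\nabla G(w)-x|\le r)\le Cr^d$ for all $r\ge n^{-1/2}$. Since $c\le n$, summing over shells yields

$$
\mathbb E\,e^{-c|\nabla G(w)-\nabla\psi(w)|^2}\le\sum_{j\ge1}e^{-(j-1)^2}C\Big(\frac j{\sqrt c}\Big)^d=O(c^{-d/2}), \tag{13}
$$

uniformly in $w$.

Finally, apply the Donsker–Varadhan inequality to $P_{W,S}$ and $P_W\otimes\mu^n$, with the test function $-c|\nabla G(w)-\nabla\psi(w)|^2$. By (12) and (13),

$$
I(W;S)\ge\tfrac d2\log c-O(1).
$$

This proves (3) and the claim about (4). ∎

### B. Proof of Corollary 2

Theorem 1 gives $B_{\lceil\theta n\rceil}\le(2+\theta+o(1))I(W;S)$. Letting $n\to\infty$ and then $\theta\to0$ proves the lower bound.

By Lemma 4(a), $\lfloor n/2\rfloor\eta_n\le B_n-B_{\lceil n/2\rceil}=o(B_n)$. For each fixed $\lambda>1$, Theorem 2 then gives $(1-1/\lambda)I(W;S)\le(1+o(1))B_n$. Letting $\lambda\to\infty$ proves the upper bound.

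To attain the endpoints, take $\gamma=n^{3/4}$.

For the endpoint $1$, let $\mu$ and $\pi$ be uniform on $\{0,1\}$ and let $\ell(w,z)=\mathbf 1\{w=z\}$. The posterior log-odds are $\varepsilon$ times a sum of $n$ independent signs. Since $\varepsilon\sqrt n\to\infty$, we have $I(W;S)\to\log2$. The means of $\mu_0$ and $\mu_1$ differ by $\Theta(\varepsilon)$, so $B_{\lceil\theta n\rceil}\to\log2$ for every $\theta\in(0,1]$.

For the endpoint $1/2$, take a loss as in Theorem 4 and let $m=\lceil n/\log n\rceil$. By the proof of Corollary 1, some prior has $B_m\ge C_{\rm B}(m)-1$. By (5), both $B_m$ and $B_n$ are then asymptotic to $\frac d2\log(\gamma^2/n)$. Monotonicity of $B_m$ in $m$ verifies the hypothesis of the corollary. By (3), $I(W;S)\le(\frac12+o(1))B_n$, so the ratio tends to $1/2$. ∎
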